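# THE WEAKEST OPEN CONTROLLABILITY CONDITION FOR SINGULAR PERTURBATIONS ON A CHESSBOARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a singularly perturbed Mayer problem whose fast variable moves on a periodic planar chessboard, with one Lipschitz dynamics for each colour. Forcadel and Rao solved the cell problem and identified the limit of the value functions when both fast velocity sets contain a ball around the origin. We determine the largest open set of pairs of convex velocity sets for which these two conclusions are guaranteed. It is described by three explicit conditions, and it contains pairs for which the fast variable cannot stop in either colour. Arbitrarily close to every other pair, we construct a system for which the cell problem has no continuous solution, or the value functions oscillate between 0 and 1 on an open set of initial data. Under normal controllability we always obtain the oscillation. We also show that bounded-time controllability does not imply convergence, and that the three conditions are not sufficient in dimension three.

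**Key words.** singular perturbations, optimal control, multi-domains, controllability, cell problem, non-convergence

**AMS subject classifications.** 49L25, 93C70, 34A60

## 1 Introduction

This paper asks how much controllability is needed to pass to the limit $\varepsilon\to0$ in the system
$$\dot X=f(X,Y,\alpha),\qquad \varepsilon\dot Y=g_i(X,Y,\alpha)\quad\text{for }Y\in\Omega_i,$$
where $\Omega_1,\Omega_2\subset\mathbb R^2$ are the two colours of a chessboard.

For continuous dynamics the problem is classical; see Gaitsgory [11] and Alvarez and Bardi [1, 2]. If the fast subsystem is controllable in bounded time, an effective Hamiltonian exists, and the value functions converge provided the limit equation has a comparison principle. The memoir [2] also gives an example of a singular perturbation problem in which the convergence is not uniform.

The chessboard problem was introduced by Forcadel and Rao [10], under the assumption
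$$B(0,r_0)\subset g_i(x,y,A),\qquad i=1,2.\tag{1.1}$$
Barles, Briani, Chasseigne and Tchou [6] also use a ball condition in each phase, for homogenization with smooth interfaces. At a fixed scale, the theory of two-domain problems needs only controllability in the direction normal to the interface [5]. It is therefore natural to ask how far (1.1) can be weakened.

Assumption (1.1) is a pointwise condition on the pair of velocity sets, and it is stable under small perturbations. We find the weakest condition of this kind. On a single domain the answer is (1.1) itself. On the chessboard it is strictly weaker, because the interface can supply the controllability that both colours lack.

### 1.1 Setting of the problem

Let $\Omega_1$, $\Omega_2$ and $\Gamma$ be the sets where $\sin(\pi y_1)\sin(\pi y_2)$ is positive, negative and zero, respectively. Periodic means $2\mathbb Z^2$-periodic, and balls are closed. A *system* consists of a horizon $T>0$, a compact control set $A$, and functions $f(x,y,a)\in\mathbb R^d$, $g_i(x,y,a)\in\mathbb R^2$, $\varphi(x,y)\in\mathbb R$. We always assume:

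**(H)** The maps $(f,g_i)$ are continuous, bounded by $M$, $L$-Lipschitz in $(x,y)$ and periodic in $y$. The sets $\Phi_i(x,y):=\{(f,g_i)(x,y,a):a\in A\}$ are convex. The function $\varphi$ is bounded, Lipschitz and periodic in $y$.

This is the setting of [10] without (1.1), except that we state the convexity of $\Phi_i$ and the periodicity of $f$ and $\varphi$ as hypotheses. As in [10], we put $\Phi=\Phi_i$ for $y\in\Omega_i$ and $\Phi=\operatorname{co}(\Phi_1\cup\Phi_2)$ for $y\in\Gamma$. The value function is
$$v^\varepsilon(t,x,y)=\inf\{\varphi(X(T),Y(T)):\ (\dot X,\varepsilon\dot Y)\in\Phi(X,Y),\ (X,Y)(t)=(x,y)\}.$$

Let $S[x,y]$ be the set of *frozen trajectories*, that is, solutions of $(\dot Z,\dot Y)\in\Phi(x,Y)$ with $(Z,Y)(0)=(0,y)$. We use the cell problem in its dynamic programming form, which makes sense without any controllability. Given $x,P\in\mathbb R^d$, it asks for a constant $\lambda$ and a continuous periodic function $w$ such that
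$$w(y)=\lambda\tau+\inf_{S[x,y]}\{P\cdot Z(\tau)+w(Y(\tau))\}\qquad\text{for all }y\in\mathbb R^2,\ \tau\ge0.\tag{1.2}$$
The link between dynamic programming and the essential Hamiltonian is explained in [10, Section 3].

### 1.2 Main results

Write $G_i(x,y)=g_i(x,y,A)$, and call $(G_1,G_2)(x,y)$ the *velocity pairs* of the system. In the space of pairs $(V_1,V_2)$ of nonempty compact convex subsets of $\mathbb R^2$, with the Hausdorff distance, let $\mathcal U$ be the open set defined by:

**(C1)** $0\in\operatorname{int}\operatorname{co}(V_1\cup V_2)$;

**(C2)** $0\notin\partial V_1\cup\partial V_2$;

**(C3)** on each $V_i$, each coordinate takes both positive and negative values.

Condition (C3) is normal controllability. For example, let $V_1$ be the segment joining $(2,-1)$ to $(-1,2)$, and $V_2=-V_1$. This pair belongs to $\mathcal U$, although the control is scalar and neither set contains $0$.

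**Theorem 1.1 (Sufficiency).** *Assume (H), and that the velocity pairs stay in a compact subset of $\mathcal U$.*

*(i) For each $(x,P)$ there is a unique $\lambda=\overline H(x,P)$ for which (1.2) is solvable. A Lipschitz solution exists, and*
$$|\overline H(x,P)-\overline H(x',P')|\le C|P||x-x'|+M|P-P'|.$$

*(ii) Let $v$ be the bounded uniformly continuous viscosity solution of*
$$-\partial_tv+\overline H(x,D_xv)=0,\qquad v(T,x)=\min_y\varphi(x,y).$$
*Then $|v^\varepsilon(t,x,y)-v(t,x)|\le C\varepsilon^{1/3}$ for all $x,y$, all $\varepsilon\le1$ and $0\le t\le T-C\varepsilon$.*

We say that a system *oscillates* if there is a nonempty open set of data $(t,x,y)$ on which, for all small $\varepsilon$,
$$v^\varepsilon=0\ \text{ if }\sin\log\log\tfrac1\varepsilon\ge\tfrac12,\qquad v^\varepsilon=1\ \text{ if }\sin\log\log\tfrac1\varepsilon\le-\tfrac12.$$

**Theorem 1.2 (Optimality).** *Let $(V_1,V_2)\notin\mathcal U$ and $\delta>0$. There is a system satisfying (H), with $d\le2$ and all velocity pairs within $\delta$ of $(V_1,V_2)$, such that one of the following holds:*

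*(a) the system oscillates;*

*(b) for some $(x,P)$, problem (1.2) has no solution for any $\lambda$.*

*Alternative (a) can be obtained whenever $(V_1,V_2)$ satisfies (C3) or violates (C2).*

Closed balls in the space of pairs are compact. Hence **$\mathcal U$ is the largest open set for which Theorem 1.1 is true.** This remains so if its conclusions are weakened to the solvability of (1.2) and the existence of $\lim v^\varepsilon$ almost everywhere. Among normally controllable pairs, $\mathcal U$ is also the largest open set that guarantees convergence alone.

**Theorem 1.3 (Two further obstructions).**

*(i) There is an oscillating system satisfying (H) and (C3) in which $g_1=g_2$ is independent of $y$, and the frozen system joins any two points of $\mathbb R^2/2\mathbb Z^2$ in time $4$, for every $x$.*

*(ii) On the two-colour cubic chessboard in $\mathbb R^3$, there is an oscillating system satisfying (H) whose velocity pairs stay in a compact set on which (C1)–(C3) hold.*

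Optimality here concerns open conditions: an individual system outside $\mathcal U$ may well converge. In alternative (b) we do not decide whether $v^\varepsilon$ converges. We do not claim that the exponent $1/3$ is sharp.

Sections 2 and 3 prove Theorem 1.1. Section 4 gives a general mechanism for oscillation. Section 5 proves Theorems 1.2 and 1.3.

## 2 Preliminary results

In Sections 2 and 3 we assume the hypotheses of Theorem 1.1, and $C$ depends only on the system.

For a compact convex set $V$, the number $\min_{|n|=1}\max_{q\in V}n\cdot q$ is the signed distance from $0$ to $\partial V$, and it is continuous in $V$. By compactness, and by connectedness of $\mathbb R^d\times\mathbb R^2$, there is $r\in(0,M]$ such that:

- $B(0,r)\subset\operatorname{co}(G_1\cup G_2)$ everywhere;
- both coordinate projections of each $G_i$ contain $[-r,r]$;
- each colour is either *controllable*, meaning $B(0,r)\subset G_i$ everywhere, or *transient*, meaning $\operatorname{dist}(0,G_i)\ge r$ everywhere.

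By measurable selection, every path of speed at most $r$ lying in $\Gamma$, or in a closed controllable square, is the fast component of a frozen trajectory.

The first lemma is of Poincaré–Bendixson type; see [9] for such results on differential inclusions. We prove the uniform version that we need.

**Lemma 2.1 (Exit time).** *There is $T_0$, independent of $x$, such that no solution of $\dot Y\in G_i(x,Y)$ stays for time $T_0$ in a closed square $Q$ of a transient colour $i$.*

*Proof.* Let $\nu(y)$ be the direction of the point of $G_i(x,y)$ nearest to $0$. It is a continuous unit field on $\mathbb R^2$, and $\nu(y)\cdot q\ge r$ for $q\in G_i(x,y)$. Put $h=r/(8LM)$ and $y_j=Y(jh)$. For $y\in B(y_j,2Mh)$,
$$\nu(y)\cdot(y_{j+1}-y_j)\ge h(r-3LMh)=5rh/8.$$

Suppose that $Y$ stays in $Q$ for a sufficiently long time, depending only on $r$ and $h$. Then $|y_k-y_l|\le rh/2$ for some $k<l$. The closed polygon $y_k,\dots,y_{l-1},y_k$ therefore has the following property: each edge has a positive scalar product with $\nu$ at all its points, endpoints included.

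In particular, consecutive edges do not fold back on each other. Following the polygon until it first meets itself, we obtain a simple closed polygon with the same property. Rounding its corners gives a simple closed $C^1$ curve whose tangent has a positive scalar product with $\nu$. By the theorem of turning tangents, $\nu$ has degree $\pm1$ along this curve. This is impossible for a unit field that is continuous on the whole plane. ∎

**Lemma 2.2 (Steering).** *Let $y,y'$ belong to a closed square $Q$. If $Q$ is controllable, or one of the points is on $\partial Q$, a frozen trajectory joins $y$ to $y'$ in time at most $C|y-y'|$. Moreover, there is $T_1$ such that any two points of $\mathbb R^2/2\mathbb Z^2$ can be joined in time exactly $T_1$.*

*Proof.* In a controllable square, use the segment. Suppose that $Q$ is transient. We claim that a point $z\in Q$ at distance $\ell$ from $\partial Q$ can reach $\partial Q$, and be reached from $\partial Q$, in time at most $C\ell$.

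Let $\bar z$ be a nearest point of $\partial Q$, and $n$ the outward normal of its side. Choose $a$ with $n\cdot g_i(x,\bar z,a)\ge r$. If $\ell(1+2M/r)\le r/(2L)$, the constant control $a$ gives $n\cdot\dot Y\ge r/2$ up to time $2\ell/r$. So $\partial Q$ is reached by that time. For the other direction, choose $n\cdot g_i(x,\bar z,a)\le-r$ and solve backwards. For larger $\ell$, use any constant control, forwards or backwards, and Lemma 2.1. The claim follows.

Both $y$ and $y'$ are within $|y-y'|$ of $\partial Q$. The claim thus gives two boundary points at distance at most $C|y-y'|$ from each other, which we join along $\partial Q$. For the last assertion, go to $\Gamma$, travel and wait on $\Gamma$, and then go to the target. ∎

**Lemma 2.3 (Coupling).** *For each $(Z,Y)\in S[x,y]$ and each $y'$, there is $(Z',Y')\in S[x,y']$ with*
$$\sup_{s\ge0}\big(|Z-Z'|+|Y-Y'|\big)(s)\le C|y-y'|.$$

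*Proof.* By subdividing $[y,y']$, we may assume that both points lie in one closed square $Q$. If $Q$ is controllable, set $\sigma=0$. Otherwise, drive $Y'$ with the control of $Y$ until the first time $\sigma\ge0$ at which one of them is on $\partial Q$. Since $\sigma\le T_0$, Gronwall's lemma gives the estimate on $[0,\sigma]$.

By Lemma 2.2, we can steer $Y'(\sigma)$ to $Y(\sigma)$ in time at most $C|y-y'|$. From then on, $(\dot Z',Y')$ copies $(\dot Z,Y)$ with this delay. Bounded velocities give the estimate for all later times. ∎

For $P\in\mathbb R^d$, a periodic Lipschitz function $\psi$, and $\varepsilon\ge0$, define
$$u^\varepsilon_x(\tau,y)=\inf\{P\cdot Z(\tau)+\psi(Y(\tau)):\ (\dot Z,\dot Y)\in\Phi(x+\varepsilon Z,Y),\ (Z,Y)(0)=(0,y)\}.$$

**Proposition 2.4 (Dependence on the slow variable).** *With $N=|P|+\operatorname{Lip}\psi$ and $\eta=|x-\bar x|+M\varepsilon\tau$,*
$$|u^\varepsilon_x(\tau,y)-u^0_{\bar x}(\tau,y)|\le CN\eta\tau.$$

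*Proof.* We may assume $N\eta\tau>0$. Put $u=u^0_{\bar x}$. By Lemma 2.3 and the bound on the velocities, $u$ is $CN$-Lipschitz in both variables. It satisfies
$$u(\sigma,y)=\inf_{S[\bar x,y]}\{P\cdot Z(h)+u(\sigma-h,Y(h))\},\qquad0\le h\le\sigma.\tag{2.1}$$

**Step 1: Lower bound.** Let $(Z,Y)$ be admissible for $u_x^\varepsilon$, and set $E(s)=P\cdot Z(s)+u(\tau-s,Y(s))$. For almost every $s$, the derivatives $\dot E(s)$ and $(p,q)=(\dot Z,\dot Y)(s)$ exist, the inclusion holds, and $q_j=0$ whenever $Y_j(s)\in\mathbb Z$. Fix such an $s$. We claim that for small $h$ some $(\bar Z,\bar Y)\in S[\bar x,Y(s)]$ satisfies
$$|\bar Z(h)-hp|+|\bar Y(h)-Y(s)-hq|\le Ch(\eta+h).\tag{2.2}$$

If $Y(s)\notin\Gamma$, use a constant control. Otherwise put $\varrho=L(\eta+Mh)$, $\kappa=\varrho/(\varrho+r)$, and $\bar Y(t)=Y(s)+(1-\kappa)tq\in\Gamma$. For $t\le h$, the set $\Phi(\bar x,\bar Y(t))$ contains a point $(p',q')$ within $\varrho$ of $(p,q)$. It also contains a point $(p'',q'')$ with
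$$q''=(1-\kappa)(q-q')/\kappa\in B(0,r).$$
Their convex combination with weights $1-\kappa$ and $\kappa$ has fast component $(1-\kappa)q$, and slow component within $C\varrho$ of $p$. A measurable selection gives (2.2).

Inserting (2.2) in (2.1) and letting $h\to0$ gives $\dot E(s)\ge-CN\eta$. Integration proves the lower bound.

**Step 2: Upper bound.** Fix $\sigma>0$ and $y'$. Take trajectories from $y'$ that are optimal in (2.1) up to $h^2$. The map $\Phi$ is upper semicontinuous with compact convex values. So along some sequence $h\to0$, their mean velocities on $[0,h]$ converge to a point $(p,q)\in\Phi(\bar x,y')$. Hence
$$P\cdot p+\liminf_{h\downarrow0}\frac{u(\sigma-h,y'+hq)-u(\sigma,y')}{h}\le0.$$
If $|x'-\bar x|\le\eta$, replace $(p,q)$ by the nearest point of $\Phi(x',y')$. The left side is then strictly less than $CN\eta$.

Consider the set of $(s,Z,y')$ with $s<\tau$, $|Z|<M\tau$ and
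$$P\cdot Z+u(\tau-s,y')-CN\eta s\le u(\tau,y).$$
We have shown that its contingent cone meets $\{1\}\times\Phi(x+\varepsilon Z,y')$ at every point. For an upper semicontinuous map with compact convex values on a locally compact set, this condition gives local solutions that remain in the set (the viability theorem [3, Chapter 4]). A maximal such solution from $(0,0,y)$ is defined on $[0,\tau)$, since $|Z(s)|\le Ms$. Letting $s\to\tau$ proves the upper bound. ∎

## 3 Proof of Theorem 1.1

### 3.1 The cell problem

We follow the discounted construction of [10], with Lemma 2.3 in place of (1.1). For $\beta>0$ let
$$w^\beta(y)=\inf_{S[x,y]}\int_0^\infty e^{-\beta s}P\cdot\dot Z\,ds=\inf_{S[x,y]}\beta\int_0^\infty e^{-\beta s}P\cdot Z\,ds.$$
This function is periodic and $|\beta w^\beta|\le M|P|$. By Lemma 2.3 it is $C|P|$-Lipschitz. Along a sequence $\beta\to0$, we have $w^\beta-w^\beta(0)\to w$ uniformly and $\beta w^\beta(0)\to-\lambda$. The dynamic programming principle for $w^\beta$ gives (1.2) in the limit. Consequently
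$$\Big|\inf_{S[x,y]}P\cdot Z(\tau)+\lambda\tau\Big|\le\operatorname{osc}w\le C|P|.\tag{3.1}$$

The first inequality holds for any solution of (1.2). Thus $\lambda$ is unique, and
$$\overline H(x,P)=\lim_{\tau\to\infty}\ \sup_{S[x,y]}\big(-P\cdot Z(\tau)/\tau\big).$$
This function is convex and positively homogeneous in $P$. Hence $\overline H(x,P)=\max_{p\in\overline F(x)}(-P\cdot p)$ for a compact convex set $\overline F(x)\subset B(0,M)$. Proposition 2.4 with $\varepsilon=0$, $\psi=0$ and $\tau\to\infty$ gives the estimate in $x$. This proves (i) and shows that $\overline F$ is Lipschitz.

### 3.2 Convergence

By the classical characterization of the value function [4, 7], $v(t,x)$ is the infimum of $\min_y\varphi(\bar X(T),y)$ over the solutions of $\dot{\bar X}\in\overline F(\bar X)$ with $\bar X(t)=x$. We compare these solutions with the slow components $X$ by the extremal aiming method of Krasovskii and Subbotin [13].

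Put $h=\varepsilon^{2/3}$, and let $\Delta$ denote the increment over a time step of length $h$. Apply (3.1) and Proposition 2.4 with $\tau=h/\varepsilon$. From any state $(x',y')$ we get
$$\big|\inf P\cdot\Delta X+h\overline H(x',P)\big|\le C|P|(\varepsilon+h^2).\tag{3.2}$$
Since $\overline F$ is Lipschitz, from any state $x''$ we also have
$$\big|\inf P\cdot\Delta\bar X+h\overline H(x',P)\big|\le C|P|h(|x'-x''|+h).\tag{3.3}$$

Given either $X$ or $\bar X$, we construct the other step by step. Let $e_k=X-\bar X$ at the start of step $k$. Use (3.2) and (3.3) with $P=e_k$ if $\bar X$ is given, and with $P=-e_k$ if $X$ is given. In both cases the new piece can be chosen so that
$$e_k\cdot(\Delta X-\Delta\bar X)\le C|e_k|(h|e_k|+h^2+\varepsilon).$$
Therefore
$$|e_{k+1}|^2\le(1+Ch)|e_k|^2+C(h^2+\varepsilon^2/h).$$
As $e_0=0$, we obtain $|X-\bar X|\le C\varepsilon^{1/3}$ on $[t,T]$. Starting from $X$, this gives $v\le v^\varepsilon+C\varepsilon^{1/3}$.

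For the reverse inequality, start from $\bar X$ and stop the construction at time $T-\varepsilon T_1$, at a slow state $x'$. Take $P=0$ and $\psi=\varphi(x',\cdot)$. By Lemma 2.2, $u^0_{x'}(T_1,\cdot)=\min\psi$. Proposition 2.4 then gives a continuation with terminal cost at most $\min\psi+C\varepsilon$. This proves (ii). ∎

## 4 Barriers and oscillation

Nothing in this section depends on the dimension of $y$.

By *reference dynamics* we mean continuous maps $\hat g_i(y,a)$, with $a$ in a compact set, that are periodic and uniformly Lipschitz in $y$ and have convex velocity sets. Let $\hat G(y)$ be the velocity set of colour $i$ on $\Omega_i$, and the convex hull of the two sets on $\Gamma$. For a unit vector $b$ and a measurable scalar function $\mu$, consider
$$\dot Y\in\hat G(Y)+\mu(s)b.\tag{4.1}$$

**Definition 4.1.** *A barrier consists of a unit vector $b$, a number $k\ge1$, a periodic open set $R$, a periodic Lipschitz function $z$, and nonempty closed periodic sets $K_\zeta\subset R\cap\{z=\zeta\}$. These sets are defined for small $\zeta\ge0$ and are Lipschitz in $\zeta$. We require that, for every small $\rho>0$:*

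**(B1)** *If $|\mu|\le2\rho$, every solution of (4.1) satisfies $\frac d{ds}z(Y)\ge\min(\mu/k,k\mu)$ almost everywhere on $\{Y\in R\}$.*

**(B2)** *If $\zeta(\cdot)$ is $C^1$ with values in $[0,2\rho]$ and $|\dot\zeta|\le\rho/k$, then from each point of $K_{\zeta(0)}$ there is a solution with $Y(s)\in K_{\zeta(s)}$ and $\mu=J\dot\zeta$, where $J(s)\in[1/k,k]$.*

**(B3)** *From each point of some nonempty open set $O$, the set $K_0$ can be reached in a uniformly bounded time with $0\le\mu\le\rho$.*

**Proposition 4.2.** *Suppose that the reference dynamics have a barrier. For every small $\rho$ there is an oscillating system satisfying (H), with $d=2$ and*
$$g_i=\hat g_i(y,a)+(\mu_0(x)+a')b,\qquad|\mu_0|\le\rho,\quad a'\in[0,\rho].$$

The idea is to penalize the distance from $Y$ to a slowly moving target $K_\zeta$. Following the target requires a drift of order $\varepsilon$. A first motion of the target forces a slow variable $\xi$ down to order $\varepsilon$. An autonomous flow then multiplies $\xi$ by a factor that oscillates with the size of $\xi$. The reverse motion of the target tests whether $\xi$ is still large enough.

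*Proof.* **Step 1: The system.** Write $x=(\theta,\xi)$, and let $[\,\cdot\,]_c$ denote truncation to $[-c,c]$. Define
$$\omega(\theta)=\max\{0,\min(1,\theta,3-\theta)\},\qquad\omega_j(\theta)=\omega(\theta-3j),\quad j=0,1,2,3.$$
Each $\omega_j$ is supported in $[3j,3j+3]$, equals $1$ on $[3j+1,3j+2]$, and has integral $2$. Set
$$\zeta(\theta)=\rho\int_0^\theta(\omega_1-\omega_3),\qquad\ell(\theta,y)=\operatorname{dist}(y,K_{\zeta(\theta)}),\qquad\mu_0=\rho(\omega_1-\omega_3)[\xi]_1.$$
Let $\kappa=2\log(4k^2)$. Let $\Sigma(\xi)=\kappa\xi\sin\log\log(1/\xi)$ for $0<\xi<1/e$, and $\Sigma=0$ elsewhere. This function is bounded and Lipschitz. The slow dynamics are
$$\dot\theta=1,\qquad\dot\xi=-\omega_0a''-\Lambda(\omega_1+\omega_3)\,\ell(\theta,Y)+\omega_2\Sigma(\xi),\qquad a''\in[0,1],$$
where $\Lambda$ is a large constant fixed in Step 4. The controls $a,a',a''$ are independent, so each $\Phi_i$ is a product of convex sets. Take $T=14$ and $\varphi=\min(1,\max(0,-\xi))$. Then (H) holds. We consider the initial data
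$$t\in(0,1),\qquad\theta\in(-1,0),\qquad\xi\in(\tfrac12,1),\qquad y\in O.$$

Suppose that $\xi\in[\varepsilon/k,2k\varepsilon]$ at $\theta=6$. During $6\le\theta\le9$, $\log\xi$ varies by at most $2\kappa$, so $\log\log(1/\xi)=\log\log(1/\varepsilon)+o(1)$. For small $\varepsilon$, this stage therefore multiplies $\xi$ by a factor
$$\ge4k^2\ \text{ if }\sin\log\log\tfrac1\varepsilon\ge\tfrac12,\qquad\le\frac1{4k^2}\ \text{ if }\sin\log\log\tfrac1\varepsilon\le-\tfrac12.\tag{4.2}$$

**Step 2: The value $0$.** Assume the first case of (4.2). Before $\theta=3$ we have $\mu_0=0$. Bring $Y$ to $K_0$ by (B3), keep it there by (B2), and use $a''$ to lower $\xi$ to $\varepsilon/k$.

Afterwards, keep $Y\in K_{\zeta(\theta)}$ by (B2), so that $\ell=0$. In fast time the target level has derivative $\varepsilon\rho(\omega_1-\omega_3)$. The required control is thus
$$a'=\rho(\omega_1-\omega_3)(J\varepsilon-\xi).$$
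On $[3,6]$ we have $\xi=\varepsilon/k$. On $[9,12]$ we have $4k\varepsilon\le\xi\le e^{2\kappa}\varepsilon$. In both cases $a'\in[0,\rho]$ for small $\varepsilon$, so the trajectory is admissible. It ends with $\xi>0$, and $v^\varepsilon=0$.

**Step 3: A sojourn estimate.** Take any trajectory, and let $D=z(Y)-\zeta(\theta)$. Suppose that on a time interval of length $h$ we have $\varepsilon\dot D\ge\sigma$ almost everywhere on $\{Y\in R\}$, where $0<\sigma\le1$. We claim that
$$h\le\sigma^{-1/2}\Big(2\varepsilon+C\int\ell\,dt\Big),\tag{4.3}$$
with $C$ independent of $\varepsilon$, $\sigma$ and $\Lambda$.

Choose a periodic Lipschitz cutoff $\chi$ with values in $[0,1]$, supported in $R$ and equal to $1$ near $\bigcup_{0\le\zeta\le2\rho}K_\zeta$. Then
$$\Big|\varepsilon\frac d{dt}\chi(Y)\Big|\le C\ell,\qquad 1-\chi(Y)\le C\ell,\qquad |D|\le C\ell.$$
In particular $\chi(Y)\mathbf 1_{\{|D|<\sqrt\sigma\}}\ge1-C\ell/\sqrt\sigma$. The function $W=\chi(Y)[D]_{\sqrt\sigma}$ therefore satisfies
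$$\varepsilon\dot W\ge\sigma\chi(Y)\mathbf 1_{\{|D|<\sqrt\sigma\}}-C\sqrt\sigma\,\ell\ge\sigma-C\sqrt\sigma\,\ell.$$
Since $|W|\le\sqrt\sigma$, integration gives (4.3).

**Step 4: Choice of $\Lambda$.** Suppose that on some time interval a monotone Lipschitz function $m$ satisfies
$$\frac\varepsilon2\le m\le2,\qquad|\dot m|=\Lambda\ell,\qquad\varepsilon\dot D\ge\frac{\rho m}{2k}\ \text{ a.e. on }\{Y\in R\}.\tag{4.4}$$
For $j\ge0$, the set $\{2^{-j}\le m\le2^{1-j}\}$ is an interval on which $\int\ell\le2^{-j}/\Lambda$. It is empty unless $2^{-j}\ge\varepsilon/4$. Apply (4.3) with $\sigma=\rho2^{-j}/(2k)$, and sum over $j$. The whole interval has length at most
$$C\sum_{j\ge0,\ 2^{-j}\ge\varepsilon/4}\big(\varepsilon2^{j/2}+2^{-j/2}/\Lambda\big)\le C(\sqrt\varepsilon+1/\Lambda).$$
Fix $\Lambda$ so that this is less than $1$ for small $\varepsilon$. Then (4.4) cannot hold on an interval of length $1$.

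**Step 5: The value $1$.** Assume the second case of (4.2), and take any trajectory. The variable $\xi$ is nonincreasing outside $6\le\theta\le9$, and the total drift is at least $\mu_0$.

Suppose that $\xi\ge2k\varepsilon$ throughout $4\le\theta\le5$. On $\{Y\in R\}$, (B1) then gives $\varepsilon\dot D\ge\rho\xi/k-\rho\varepsilon\ge\rho\xi/(2k)$. So $m=\xi$ satisfies (4.4), which is impossible. Hence $\xi\le2k\varepsilon$ at $\theta=6$. By (4.2) and comparison of solutions, $\xi\le\varepsilon/(2k)$ for $\theta\ge9$.

Suppose next that $\xi\ge-1$ throughout $10\le\theta\le11$. On $\{Y\in R\}$, (B1) now gives
$$\varepsilon\dot D\ge\rho\varepsilon-\rho\max(k\xi,\xi/k)\ge\frac{\rho(\varepsilon-\xi)}{2k}.$$
So $m=\varepsilon-\xi$ satisfies (4.4), which is again impossible. Every trajectory thus ends with $\xi<-1$, and $v^\varepsilon=1$. ∎

## 5 Proofs of Theorems 1.2 and 1.3

A constant pair $(V_1,V_2)$ is realized by the control set $V_1\times V_2$, with $\hat g_i$ the projection on the $i$th factor.

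### 5.1 A barrier of rest points

**Lemma 5.1.** *Suppose that $B(\delta n,\delta)\subset V_i\subset\{q:n\cdot q\ge0\}$ for some $i$, some unit vector $n$ and some $\delta\in(0,1/4)$. Then the constant pair $(V_1,V_2)$ has a barrier.*

*Proof.* We work modulo periods. Let $R$ be an open square of colour $i$, with centre $y_0$. Take $b=n$, $k=1$ and $K_\zeta=\{y_0+\zeta n\}$. Let $z$ be a periodic Lipschitz extension of $n\cdot(y-y_0)$ from $R$.

Property (B1) holds because $n\cdot q\ge0$ on $V_i$, and (B2) holds because $0\in V_i$. For (B3), take $O=y_0-\operatorname{int}B(\delta n,\delta)$ and use constant velocities. ∎

### 5.2 A barrier of closed refracted orbits

**Lemma 5.2.** *Suppose that $V_1\cup V_2\subset\{q:n\cdot q>0\}$ for some $n$. Let $c_i\in V_i$ have the most counterclockwise direction in $V_i$. If $c_1$ and $c_2$ lie in the same open quadrant, there are reference dynamics with a barrier whose velocity pairs are arbitrarily close to $(V_1,V_2)$.*

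*Proof.* Quarter turns preserve the chessboard up to an exchange of colours, so we may use the first quadrant. Let $m_i>0$ be the slope of $c_i$. Then
$$m_iq_1-q_2\ge0\ \text{ on }V_i,\qquad\operatorname{co}(V_1\cup V_2)\cap\{q_1\le0\le q_2\}=\emptyset.\tag{5.1}$$
The second assertion holds because all vectors of the hull are nonzero and have polar angle in $(-\pi,\pi/2)$.

**Step 1: A closed orbit.** Call *orbit* a continuous strictly increasing function on $\mathbb R$ whose graph has slope $m_i$ in $\Omega_i$. Exactly one orbit passes through each point, including each vertex: it enters the square immediately to the north-east and comes from the square immediately to the south-west. By uniqueness and the Arzelà–Ascoli theorem, orbits depend continuously on the point and on the slopes. The map $F:\gamma(0)\mapsto\gamma(2)$ is a lift of a homeomorphism of $\mathbb R/2\mathbb Z$.

Rotating the pair slightly counterclockwise increases both slopes. This strictly increases $F$, because at any common point the new orbit crosses the old one from below. The rotation number is continuous, and it increases strictly under such a change whenever it is irrational [12, Section 11.1]. After an arbitrarily small rotation of the pair, it is therefore rational.

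Some orbit then satisfies $\gamma(t+2n_1)=\gamma(t)+2n_2$ with integers $n_1\ge1$ and $n_2$. Take $n_1$ minimal. By uniqueness, the graph projects to a simple closed curve on $\mathbb R^2/2\mathbb Z^2$.

**Step 2: A band of closed curves.** Choose $t_0$ and $l>0$ so that the graph over $[t_0-l,t_0]$ lies in an open square. Put $t_1=t_0+2n_1$, and let $\gamma_u$ be the orbit with $\gamma_u(t_0)=u$. For only finitely many $u$ near $\gamma(t_0)$ does the graph over $[t_0,t_1]$ meet a vertex. Choose a nondegenerate compact interval $I$, close to $\gamma(t_0)$, that avoids these values.

For $u\in I$, the graphs cross the same edges in the same order. Between consecutive edges, $\gamma_u(t)$ is affine in $(t,u)$, with $\partial_u\gamma_u>0$. The closing error $e(u)=\gamma_u(t_1)-u-2n_2$ is affine on $I$, and it is as small as we wish.

Let $\chi$ be smooth and nondecreasing, equal to $0$ for $t\le t_1-l$ and to $1$ near $t_1$. Define
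$$\tilde\gamma_u(t)=\gamma_u(t)-\chi(t)e(u),\qquad J=\partial_u\tilde\gamma_u(t),\qquad\kappa=-\chi'(t)e(u).$$
Every curve $\tilde\gamma_u$ closes up on the torus, and it has slope $m_i+\kappa$ in colour $i$. On $[t_1-l,t_1]$ we have $J=(1-\chi)\partial_u\gamma_u+\chi>0$. So $J\in[1/k,k]$ for some $k\ge1$.

Over each value of $y_1$ modulo $2$, the distinct strands of the closed curve $\gamma$ are uniformly separated. If $I$ is close enough to $\gamma(t_0)$, the map $(t,u)\mapsto(t,\tilde\gamma_u(t))$ is therefore a bi-Lipschitz embedding of $(\mathbb R/2n_1\mathbb Z)\times I$ into the torus. Its image contains no vertex.

Let $R$ be the interior of this band, and $\bar u$ the midpoint of $I$. Put $z=\bar u-u$ on the band and $K_\zeta=R\cap\{z=\zeta\}$. Extend $z$ and $\kappa$ to periodic Lipschitz functions, without increasing $\sup|\kappa|$.

**Step 3: The barrier.** Set
$$\hat g_i(y,q)=(q_1,\ q_2+\kappa(y)q_1)\quad(q\in V_i),\qquad b=(0,-1).$$
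Since $\kappa$ is small, the velocity pairs are close to $(V_1,V_2)$. Differentiating $Y_2=\tilde\gamma_u(Y_1)$ along a solution of (4.1) in $R\setminus\Gamma$ gives
$$\frac d{ds}z(Y)=\frac{m_iq_1-q_2+\mu}{J}.\tag{5.2}$$
Together with (5.1), this proves (B1) away from $\Gamma$.

Almost everywhere on $\{Y\in R\cap\Gamma\}$, the velocity is parallel to the edge. By (5.1), for small $\kappa$ and $\rho$ it stays at a fixed positive distance from $\{q_1\le0\le q_2\}$. So it points right or down, with speed bounded below. In $R$, the derivative of $z$ is at least $\min(m_1,m_2)/k$ rightwards along a horizontal edge, and at least $1/k$ downwards along a vertical edge. Thus $\frac d{ds}z(Y)$ has a positive lower bound independent of $\rho$, and (B1) holds for small $\rho$.

For (B2), take $q=c_i$ and $\mu=J(Y)\dot\zeta$ in colour $i$. The velocity stays in a compact subset of the open first quadrant. The solution therefore crosses each edge transversally and can be constructed square by square. By (5.2), $z(Y)=\zeta$. The same construction with $\dot\zeta=\rho/k$ gives (B3), with $O=R\cap\{-\rho<z<0\}$. ∎

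### 5.3 One-way edges

**Lemma 5.3.** *Let $n$ be a unit vector parallel to a coordinate axis. Suppose that $n\cdot q<0$ on all of one set $V_i$, and that $n\cdot q>0$ somewhere on the other. Then there is a system with $d=1$ and constant velocity pair $(V_1,V_2)$ for which (1.2) has no solution at $P=1$.*

*Proof.* Choose the midpoint $y_0$ of an edge normal to $n$ such that $y_0-tn\in\Omega_i$ for $0<t<1$. The hull of $V_1\cup V_2$ contains a vector $q^0$, possibly zero, with $n\cdot q^0=0$. The path $y_0+sq^0$ lies in $\Gamma$ and is admissible. On the torus it is periodic or constant. Let $K$ be the union of the periodic translates of its image. Take $f=\operatorname{dist}(y,K)$ and $\varphi=0$.

Suppose that $(\lambda,w)$ solves (1.2). The path above has zero cost, which gives $\lambda\ge0$. Since $f\ge0$, we also have $\lambda\le0$. Thus $\lambda=0$, and $w$ is nondecreasing along this closed path. Hence $w=w(y_0)$ on $K$.

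Let $y=y_0-tn$ with $0<t<1/4$. Up to time $s_0=1/(4M)$, every trajectory from $y$ stays in its square and moves away from the edge at a speed bounded below. Therefore $Z(s_0)\ge c$, with $c>0$ independent of $t$.

Take a trajectory that is optimal in (1.2) up to $1/\tau$. Applying (1.2) from an intermediate time gives
$$Z(s)+w(Y(s))\le w(y)+1/\tau\qquad(0\le s\le\tau).$$
In particular $Z(\tau)$ is bounded as $\tau\to\infty$. So $\operatorname{dist}(Y(s),K)=O(1/\tau)$ for some $s\in[s_0,\tau]$. Letting $\tau\to\infty$ yields $w(y)\ge w(y_0)+c$. As $t\to0$, this contradicts the continuity of $w$. ∎

### 5.4 Proof of Theorem 1.2

All perturbations below can be made arbitrarily small.

**Case 1: (C2) fails.** Then $0\in V_i\subset\{n\cdot q\ge0\}$ for some $i$ and some unit vector $n$. Replace $V_i$ by $V_i+B(\delta'n,\delta')$ with $\delta'$ small. Lemma 5.1 and Proposition 4.2 give (a).

**Case 2: (C1) fails.** Both sets lie in a half-plane $\{n\cdot q\ge0\}$. After a small translation and rotation, they lie in an open half-plane bounded by a line through $0$, and neither vector $c_i$ lies on an axis. If $c_1$ and $c_2$ are in the same quadrant, Lemma 5.2 and Proposition 4.2 give (a).

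Otherwise, measure polar angles continuously in this half-plane. After relabelling, the angles $\alpha_i$ of $c_i$ satisfy $\alpha_1<\vartheta<\alpha_2$ for some $\vartheta\in\frac\pi2\mathbb Z$. All angles of $V_1$ then lie in $(\vartheta-\pi,\vartheta)$. The unit vector $n'$ of angle $\vartheta+\pi/2$ satisfies $n'\cdot q<0$ on $V_1$ and $n'\cdot c_2>0$. Lemma 5.3 gives (b). This situation cannot arise if the original pair satisfies (C3), since (C3) is an open condition.

**Case 3: (C1) holds and (C3) fails.** Some $V_i$ lies in $\{n\cdot q\le0\}$, with $n$ parallel to an axis. By (C1), the other set contains a vector with $n\cdot q>0$. Translate $V_i$ slightly in the direction $-n$. Lemma 5.3 gives (b). ∎

### 5.5 Proof of Theorem 1.3

(i) Take $n=(1,1)/\sqrt2$ and $\hat g_1=\hat g_2=a\in B(n,1)$. Apply Lemma 5.1 and Proposition 4.2 with $\rho\le1/10$. The resulting fast dynamics are equal and independent of $y$. Their velocity sets contain $B(n,9/10)$, so they satisfy (C3). The set reachable in time $4$ contains a disc of radius greater than $\sqrt2$, which covers the torus.

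(ii) Let $b=(1,1,1)/\sqrt3$ and $D=\{b+q:q\perp b,\ |q|\le2\}$. Let $R$ be an open cube of the first colour, with centre $y_0$. Let $K_0$ be the circle of radius $1/4$ around $y_0$ in the plane normal to $b$. Let $e(y)$ be the unit field that rotates around the axis $y_0+\mathbb Rb$.

Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $K_0$ and supported in $R$ away from the axis. Extend $c=\chi e+(1-\chi)b$ periodically, with $c=b$ outside the translates of $R$. Put
$$\hat g_1=t\,c(y)+(1-t)q\quad(t\in[0,1],\ q\in D),$$
and give the second colour the velocity set $B(0,1)$.

Condition (C1) is clear. Condition (C3) holds because each coordinate projection of $D$ has endpoints $1/\sqrt3\pm2\sqrt{2/3}$. We have $b\cdot\hat g_1\ge0$, with equality only when $\hat g_1=e(y)\ne0$, so (C2) holds as well. By periodicity, the three conditions hold on a compact neighbourhood of the set of velocity pairs.

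Take $k=1$, $z=b\cdot(y-y_0)$ on $R$, and $K_\zeta=K_0+\zeta b$. The inequality $b\cdot\hat g_1\ge0$ gives (B1). The control $t=1$ gives (B2). The controls with $t=0$ reach a given point of $K_0$ from a small open truncated cone, which gives (B3). Proposition 4.2 with small $\rho$ completes the proof. ∎

## REFERENCES

[1] O. Alvarez and M. Bardi, *Viscosity solutions methods for singular perturbations in deterministic and stochastic control*, SIAM J. Control Optim., 40 (2001), pp. 1159–1188.

[2] O. Alvarez and M. Bardi, *Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations*, Mem. Amer. Math. Soc., 204 (2010), no. 960.

[3] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[4] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, 1997.

[5] G. Barles, A. Briani and E. Chasseigne, *A Bellman approach for regional optimal control problems in* $\mathbb R^N$, SIAM J. Control Optim., 52 (2014), pp. 1712–1744.

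[6] G. Barles, A. Briani, E. Chasseigne and N. Tchou, *Homogenization results for a deterministic multi-domains periodic control problem*, arXiv:1405.0661.

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[8] G. Vigeral, *A zero-sum stochastic game with compact action sets and no asymptotic value*, Dyn. Games Appl., 3 (2013), pp. 172–186. (The use of a slowly oscillating factor to prevent convergence, as in Section 4, follows this work.)

[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[10] N. Forcadel and Z. Rao, *Singular perturbation of optimal control problems on multi-domains*, SIAM J. Control Optim., 52 (2014), pp. 2917–2943.

[11] V. Gaitsgory, *Suboptimization of singularly perturbed control systems*, SIAM J. Control Optim., 30 (1992), pp. 1228–1249.

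[12] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.
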